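\documentclass[a4paper,12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,float}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}[lem]{Theorem}
\newtheorem{prop}[lem]{Proposition}
\theoremstyle{definition}
\newtheorem{asm}[lem]{Assumption}
\newtheorem{rem}[lem]{Remark}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\newcommand{\ee}{\mathrm{e}}
\allowdisplaybreaks

\title{Douglas--Rachford Splitting with Memory for Generalized DC Programming:
Accelerated Linear Rates without Restarts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Yao, Jolaoso, Shehu and Yao added a memory variable to Douglas--Rachford splitting for
generalized DC programming in two ways. We ask whether either one is provably faster.
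Under an error bound with constant $\mu$, their first scheme, like the method without memory,
can need order $\mu^{-2}\log(1/\varepsilon)$ iterations. Their second scheme, with suitable
constant parameters, needs only order $\mu^{-1}\log(1/\varepsilon)$, for any nonexpansive map.
For nonlinear maps this optimal order has so far been obtained by restarting. The leading
constant is $3\sqrt3/2$ in general, $\sqrt3$ if the fixed point is unique, and asymptotically $1$
for polyhedral problems, including degenerate ones. All three improve on the constant $\ee$
known for the restarted Halpern iteration, and the last two are exact for the parameters we choose.
We also prove that no deterministic method has a constant below $3\sqrt3/4$ on the general class.
\end{abstract}

\section{Introduction}\label{Sec:Intro}
\noindent
This paper concerns the generalized DC program
\begin{equation}\label{dc}
\min_{x\in H}\ f(x)+g(x)-h(x)
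\end{equation}
on a real Hilbert space $H$. Here $f$ and $g$ are proper, lower semicontinuous and
$\rho$-strongly convex, $h$ is convex with an $L$-Lipschitz gradient, and $2\rho\ge L\ge0$.
The choice $\rho=0$, $h=0$ gives the sum of two arbitrary closed convex functions.
For $\beta,\kappa>0$ and $u\in H$, put
\begin{equation}\label{defT}
\left\{\begin{array}{l}
y(u)=\prox_{\beta f}(u),\\
z(u)=\prox_{\beta g}\big(2y(u)-u+\beta\nabla h(y(u))\big),\\
T_\kappa u=u+\kappa\,(z(u)-y(u)).
\end{array}\right.
\end{equation}
Iterating $T_\kappa$ is the unified Douglas--Rachford algorithm of Chuang et al.\ \cite{Chuang},
which has the form of Davis--Yin splitting \cite{Davis}. Inertial variants are studied in
\cite{Hu,Dixit}. We write $\Gamma_\beta$ for the fixed point set of $T_\kappa$.

\medskip\noindent
Yao et al.\ \cite{Yao} equipped this algorithm with a memory variable $v_n$.
With constant parameters, their first scheme is
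\begin{equation}\label{first}
u_n=\frac{x_n+\theta v_n}{1+\theta},\qquad x_{n+1}=T_\kappa u_n,\qquad
v_{n+1}=\frac{x_{n+1}+\theta v_n}{1+\theta},
\end{equation}
and their second is
\begin{equation}\label{second}
u_n=(1-\alpha)x_n+\alpha v_n,\qquad x_{n+1}=T_\kappa u_n,\qquad
v_{n+1}=\alpha x_n+(1-\alpha)v_n.
\end{equation}
They proved weak convergence of both, and an $O(n^{-1/2})$ bound on the best residual of
\eqref{first}. The method without memory has the same guarantees, so the evidence for a speed-up is
numerical. Does the memory really accelerate the method, and by how much?

\medskip\noindent
We study this question under the usual condition for linear convergence, the error bound
\begin{equation}\label{eb0}
\|z(u)-y(u)\|\ge\mu\dist(u,\Gamma_\beta).
\end{equation}
Without memory, it takes $O(\mu^{-2})$ steps to divide the error by $\ee$; see \cite{BNP}.
For linear programming, Applegate et al.\ \cite{AHLL} showed that restarted averaging removes the
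square from such bounds, and that the resulting order is optimal. Lu and Yang
\cite[Theorem 1]{LuYang} restart the Halpern iteration, using Lieder's estimate \cite{Lieder};
see also \cite{ParkRyu}. Applied to $T_2$, their argument divides the error by $\ee$ every $\ee/\mu$
steps. This is the best bound we know of under \eqref{eb0}. Accelerated methods with constant
coefficients are known for linear problems \cite{NV,Azizian,Falt}, where one can argue with
eigenvalues. We know of no earlier proof that such a method attains the order $\mu^{-1}$ for
nonlinear maps under an error bound alone.

\medskip\noindent
\textbf{Contribution.} Despite their resemblance, the two schemes behave very differently.
Table \ref{tab} collects the rates.
\begin{itemize}
\item Scheme \eqref{second}, with $\alpha$ proportional to $\mu$, attains the order $\mu^{-1}$ without
restarts and with a smaller constant than restarted Halpern (Theorem \ref{thmA}).
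No choice of $\theta$ and $\kappa$ gives \eqref{first} this order (Proposition \ref{lines}).
\item We find the exact worst-case factor of \eqref{second} at a tuned $\alpha$ when the fixed point is
unique (Theorem \ref{thmB}), and at every $\alpha\in(0,1/2)$ for polyhedral problems
(Theorem \ref{thmC}). The latter needs neither uniqueness nor strict complementarity.
\item We prove a lower bound for all deterministic methods (Theorem \ref{thmD}). As $\mu\to0$, our
iteration count is within a factor $2$ of it, and within $4/3$ if the fixed point is unique.
\end{itemize}

\begin{table}[H]
\centering\small
\begin{tabular}{lll}
\toprule
Method and class & Factor per step & Steps per factor $\ee$\\
\midrule
No memory, $\kappa=1$ & $\sin\chi$ & $2/\mu^2$\\
Scheme \eqref{first}, worst case & at least $1-34\mu^2$ & at least $1/(34\mu^2)$\\
Restarted Halpern \cite{LuYang} & $1-\mu/\ee+O(\mu^2)$ & $2.72/\mu$\\
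Scheme \eqref{second}, general & $(1+4\mu/\sqrt{27})^{-1/2}$ & $2.60/\mu$\\
Scheme \eqref{second}, unique fixed point & $2\sin(\chi/3)$ & $1.73/\mu$\\
Lower bound, all methods & $2\sin\big(\pi\chi/(4\pi-2\chi)\big)$ & $1.30/\mu$\\
\midrule
Scheme \eqref{second}, polyhedral, asymptotic & $\tan(\chi/2)$ & $1/\mu$\\
\bottomrule
\end{tabular}
\caption{Rates in terms of $\mu=\cos\chi$, with $\kappa=2$ in \eqref{second}.
The last column gives the leading term as $\mu\to0$.}\label{tab}
\end{table}

\noindent
\textbf{Organization.} Section \ref{Sec:Prelims} gathers the facts and the assumption we need.
The upper bounds are proved in Section \ref{Sec:Method}. Section \ref{Sec:Examples} treats an
unknown $\mu$ and constructs worst-case examples. Section \ref{Sec:Final} says what remains open.

\section{Preliminaries}\label{Sec:Prelims}
\noindent
A map $T:H\to H$ is nonexpansive if it is $1$-Lipschitz. Its fixed point set $\Gamma$ is then closed
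and convex, so $d(u):=\dist(u,\Gamma)$ is a convex function. Expanding
$\|Tu-p\|^2\le\|u-p\|^2$ gives
\begin{equation}\label{cut}
2\langle u-Tu,u-p\rangle\ge\|u-Tu\|^2\qquad(u\in H,\ p\in\Gamma).
\end{equation}
The first lemma is the two-point form of the basic estimate in \cite{Chuang,Yao}.

\begin{lem}\label{nonexp}
For $0<\kappa\le2$ the map $T_\kappa$ is nonexpansive. If $u\in\Gamma_\beta$, then $y=y(u)$ is
stationary, that is, $0\in\partial f(y)+\partial g(y)-\nabla h(y)$.
\end{lem}

\begin{proof}
By \eqref{defT}, $u-y\in\beta\partial f(y)$ and $2y-u-z+\beta\nabla h(y)\in\beta\partial g(z)$.
Adding these when $y=z$ proves the second claim. Let $\Delta$ denote differences between two
inputs. The strong monotonicity inequalities of $\partial f$ and $\partial g$ add up to
\[
\langle\Delta u,\Delta y-\Delta z\rangle-\|\Delta y-\Delta z\|^2
\ge\beta\rho\big(\|\Delta y\|^2+\|\Delta z\|^2\big)-\beta L\|\Delta y\|\|\Delta z\|\ge0.
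\]
Hence $\|\Delta(T_\kappa u)\|^2\le\|\Delta u\|^2-\kappa(2-\kappa)\|\Delta y-\Delta z\|^2$.
\end{proof}

\begin{lem}\label{poly}
Let $H$ be finite-dimensional, let $f,g$ be polyhedral, and let $h=0$. Every $\bar u\in\Gamma_\beta$
has a neighborhood on which $\|T_2u-\bar u\|=\|u-\bar u\|$.
\end{lem}

\begin{proof}
Let $\bar b\in\partial f(\bar y)$, and let $b\in\partial f(y)$ with $(y,b)$ close to $(\bar y,\bar b)$.
Every affine piece or constraint active at $y$ is active at $\bar y$, so $b\in\partial f(\bar y)$.
The same argument for the polyhedral function $f^*$ gives $\bar b\in\partial f(y)$. Thus
$\langle b,y-\bar y\rangle=f(y)-f(\bar y)=\langle\bar b,y-\bar y\rangle$.
The continuous map $R_f=2\prox_{\beta f}-I$ sends $y+\beta b$ to $y-\beta b$. It follows that
$\|R_fu-R_fu'\|=\|u-u'\|$ for each $u'$ and all $u$ close enough to $u'$.
The same holds for $R_g$, and $T_2=R_gR_f$.
\end{proof}

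\begin{lem}[Herglotz; see \cite{Simon}]\label{herglotz}
If $(c_{|i-l|})_{i,l\ge0}$ is a real positive semidefinite matrix, then
$c_{|i|}=\int\zeta^i\,d\nu$ for all $i\in\mathbb Z$, where $\nu$ is a finite nonnegative measure on the
unit circle.
\end{lem}

\noindent We work with a general map $T$ satisfying the following conditions.

\begin{asm}\label{ass}
\begin{itemize}
\item[(i)] $T:H\to H$ is nonexpansive and $\Gamma\ne\emptyset$.
\item[(ii)] There is $\mu\in(0,1)$ such that $\|u-Tu\|\ge2\mu\,d(u)$ on a closed ball that is centered
at a point of $\Gamma$ and contains the starting point $x_0$.
\end{itemize}
\end{asm}

\noindent
We write $\chi=\arccos\mu$. For $T=T_2$, condition (ii) is \eqref{eb0}. For $T=T_\kappa$ with
$\kappa<2$, as in \cite{Yao}, \eqref{eb0} gives (ii) with $\kappa\mu/2$ in place of $\mu$.
Robinson \cite{Robinson} proved that a piecewise affine $T$ on $\mathbb R^m$ satisfies
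$d(u)\le C\|u-Tu\|$ whenever $\|u-Tu\|$ is small enough. So (ii) holds on every ball, for some $\mu$,
when $f,g,h$ are piecewise linear-quadratic on $\mathbb R^m$ and $\Gamma_\beta\neq\emptyset$.

\section{The Algorithm and Its Convergence}\label{Sec:Method}
\noindent We analyze scheme \eqref{second} with the memory initialized at the starting point.

\begin{algorithm}[H]
\caption{The second scheme of \cite{Yao} with constant parameters}\label{alg}
\begin{algorithmic}[1]
\State {\bf Initialization:} Fix $\alpha\in(0,1/2)$ and $x_0=v_0\in H$.
\State {\bf Iteration Step:} For $n=0,1,2,\dots$, set
\[
u_n=(1-\alpha)x_n+\alpha v_n,\qquad x_{n+1}=Tu_n,\qquad v_{n+1}=\alpha x_n+(1-\alpha)v_n.
\]
\end{algorithmic}
\end{algorithm}

\noindent It is convenient to describe the parameter by
\[
a=\frac{\alpha}{1-\alpha}\in(0,1),\qquad q=1-2\alpha=\frac{1-a}{1+a}.
\]
Put $w_n=v_n-x_n$ and $e_n=u_n-Tu_n$. Then
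\begin{equation}\label{rec}
u_n=x_n+\alpha w_n,\qquad v_{n+1}=v_n-\alpha w_n,\qquad w_{n+1}=qw_n+e_n.
\end{equation}
We also use $E_n(p)=\|x_n-p\|^2+\|v_n-p\|^2$ and
\[
Q_n=\|w_{n+1}\|^2-q^2\|w_n\|^2=\|e_n\|^2+2q\langle e_n,w_n\rangle.
\]

\begin{rem}
Eliminating $v_n$ gives $u_{n+1}=(1-\alpha)(u_n+Tu_n)-(1-2\alpha)Tu_{n-1}$. With $1/(n+2)$ in place of
$\alpha$, this is the Halpern iteration of \cite{Lieder}, or equivalently Kim's accelerated proximal
point method \cite{Kim,ParkRyu}. Algorithm \ref{alg} thus freezes the coefficients of that method.
For linear $T$ it is a normalized Szeg\H{o} recurrence with constant coefficient \cite{Simon}.
A similar symmetric coupling is used to stabilize saddle flows in \cite{You}.
\end{rem}

\noindent
The proof of weak convergence in \cite{Yao} tracks a sum of squares, which is part (i) below.
Acceleration comes from also tracking \emph{differences} of squares.

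\begin{lem}\label{key}
Under Assumption \ref{ass}(i), for all $n\ge0$ and $p\in\Gamma$:
\begin{itemize}
\item[(i)] $E_{n+1}(p)\le E_n(p)-\frac{2a}{(1+a)^2}\|w_n\|^2$;
\item[(ii)] for $j\ge n$, the points $x_j,u_j,v_j$ lie within distance $\|v_n-p\|$ of $p$;
\item[(iii)] $K_n:=\|x_{n+1}-x_n\|^2-\|v_{n+1}-v_n\|^2\le q^n\|e_0\|^2$;
\item[(iv)] $\|e_n\|^2\le aQ_n+(1-a)q^n\|e_0\|^2$.
\end{itemize}
In particular, the iterates stay in the ball of Assumption \ref{ass}(ii).
\end{lem}

\begin{proof}
For $x,v\in H$, let $u=(1-\alpha)x+\alpha v$ and $v'=\alpha x+(1-\alpha)v$. Then
\begin{align}
\|u\|^2+\|v'\|^2&=\|x\|^2+\|v\|^2-2\alpha(1-\alpha)\|v-x\|^2,\label{sum}\\
\|u\|^2-\|v'\|^2&=q\big(\|x\|^2-\|v\|^2\big).\label{diff}
\end{align}
Take $(x,v)=(x_n-p,v_n-p)$ and use $\|x_{n+1}-p\|\le\|u_n-p\|$. Then \eqref{sum} gives (i).
Since $x_0=v_0$, \eqref{diff} gives $\|x_n-p\|\le\|v_n-p\|$ by induction. This implies (ii), because
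$u_n$ and $v_{n+1}$ lie on the segment $[x_n,v_n]$.

Next take $(x,v)=(x_{n+1}-x_n,v_{n+1}-v_n)$ in \eqref{diff} and use
$\|x_{n+2}-x_{n+1}\|\le\|u_{n+1}-u_n\|$. We get $K_{n+1}\le qK_n$, and $K_0=\|e_0\|^2$. This is (iii).
Finally, \eqref{rec} gives $K_n=\|e_n\|^2-2\alpha\langle e_n,w_n\rangle$. As $aq=(1-a)\alpha$, we have
$\|e_n\|^2-aQ_n=(1-a)K_n$, and (iv) follows.
\end{proof}

\noindent We measure progress at an auxiliary point of the segment $[x_n,v_n]$.

\begin{lem}\label{aux}
Let Assumption \ref{ass}(i) hold. For $k\in(0,1]$ put $s_n=(kx_n+v_n)/(1+k)$, and define
$\lambda\in[0,1)$ by $1-\lambda=(1-a)/(1-ak)$. Then
\[
d(s_{n+1})^2\le\big((1-\lambda)d(s_n)+\lambda d(u_n)\big)^2-\frac{k}{(1+k)^2}\,Q_n.
\]
\end{lem}

\begin{proof}
Let $s'=(ku_n+v_{n+1})/(1+k)$. By \eqref{rec},
\[
s_{n+1}=s'-\frac{k}{1+k}e_n,\qquad s'-u_n=\frac{q}{1+k}w_n,\qquad
s_n-u_n=\frac{1-ak}{(1+k)(1+a)}w_n.
\]
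Hence $s'=(1-\lambda)s_n+\lambda u_n$. Let $p$ be the projection of $s'$ onto $\Gamma$. By \eqref{cut},
\begin{align*}
\|s_{n+1}-p\|^2&=d(s')^2-\frac{2k}{1+k}\langle e_n,u_n-p\rangle
-\frac{2kq}{(1+k)^2}\langle e_n,w_n\rangle+\frac{k^2\|e_n\|^2}{(1+k)^2}\\
&\le d(s')^2-\frac{k}{(1+k)^2}\,Q_n.
\end{align*}
Convexity of $d$ finishes the proof.
\end{proof}

\begin{thm}\label{thmA}
Let Assumption \ref{ass} hold, and put
\[
\sigma=\min\Big\{\mu,\frac{2a}{\sqrt3}\Big\},\qquad
r^{-2}=1+\frac{2\sigma^2}{3a}=1+\min\Big\{\frac{8a}{9},\frac{2\mu^2}{3a}\Big\}.
\]
The sequences of Algorithm \ref{alg} converge strongly to a common point $\bar u\in\Gamma$, and
\begin{equation}\label{rateA}
\max\{\|x_n-\bar u\|,\|u_n-\bar u\|,\|v_n-\bar u\|\}\le\frac{4\|e_0\|}{\sigma}\,r^n.
\end{equation}
If $a\le\sqrt3\mu/2$, then also
\begin{equation}\label{resA}
\|e_n\|\le5\,(1+8a/9)^{-n/2}\|e_0\|.
\end{equation}
The choice $a=\sqrt3\mu/2$ gives $r=(1+4\mu/\sqrt{27})^{-1/2}$.
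\end{thm}

\begin{proof}
\emph{Step 1: the auxiliary point.} Take $k=1-(1-a)\sigma^2/(2a^2)$ in Lemma \ref{aux}.
Then $1/3<k<1$, so $4\le(1+k)^2/k\le16/3$. Also $(1-\lambda)^{-1}=1+\sigma^2/(2a)$. Put
\[
\delta=\frac{a\lambda^2(1+k)^2}{4\sigma^2k}>0.
\]
Since $\lambda/(1-\lambda)=\sigma^2/(2a)$, we have
\[
\frac{1-\delta}{(1-\lambda)^2}\ge\Big(1+\frac{\sigma^2}{2a}\Big)^2-\frac{\sigma^2}{3a}\ge r^{-2}.
\]
In particular $\delta<1$. The error bound gives $d(u_n)\le\|e_n\|/(2\sigma)$, so
\begin{align*}
\big((1-\lambda)d(s_n)+\lambda d(u_n)\big)^2
&\le\frac{(1-\lambda)^2}{1-\delta}d(s_n)^2+\frac{\lambda^2}{4\sigma^2\delta}\|e_n\|^2\\
&\le r^2d(s_n)^2+\frac{k}{a(1+k)^2}\|e_n\|^2.
\end{align*}
Insert this into Lemma \ref{aux} and apply Lemma \ref{key}(iv). The terms in $Q_n$ cancel, leaving
\[
d(s_{n+1})^2\le r^2d(s_n)^2+\frac{1-a}{4a}\,q^n\|e_0\|^2.
\]
We have $r^2\ge1/(1+a)$, and hence $r^2-q\ge a/(1+a)$. Summing the recursion, with $s_0=u_0$, gives
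\begin{equation}\label{ds}
d(s_n)^2\le\Big(\frac1{4\sigma^2}+\frac{1-a^2}{4a^2}\Big)\|e_0\|^2r^{2n}\le Br^{2n},
\qquad B:=\frac{7\|e_0\|^2}{12\sigma^2}.
\end{equation}

\emph{Step 2: the iterates.} Let $m_n=(x_n+v_n)/2$. By Lemma \ref{key}(ii),
$\langle w_n,m_n-p\rangle\ge0$ for every $p\in\Gamma$. Since $s_n-m_n$ is a nonnegative multiple of
$w_n$, it follows that $d(m_n)\le d(s_n)$. Put
\[
Z_n=4d(m_n)^2+\|w_n\|^2=2\min_{p\in\Gamma}E_n(p).
\]
Lemma \ref{aux} with $k=1$, together with \eqref{ds}, gives
\[
Z_{n+1}\le4d(m_n)^2+q^2\|w_n\|^2\le q^2Z_n+4(1-q^2)Br^{2n}.
\]
Now $Z_0\le4B$ and $(1+q^2)/2=(1+a^2)/(1+a)^2\le r^2$. By induction, $Z_n\le8Br^{2n}$.
By Lemma \ref{key}(ii), all iterates of index at least $n$ lie in a ball of radius $2\sqrt B\,r^n$
centered in $\Gamma$. This proves convergence to a point of $\Gamma$, and \eqref{rateA}.

\emph{Step 3: the residual.} We have
$Q_n=2\langle e_n,w_{n+1}\rangle-\|e_n\|^2\le2\|e_n\|\|w_{n+1}\|$. So Lemma \ref{key}(iv) gives
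$\|e_n\|\le2a\|w_{n+1}\|+r^n\|e_0\|$. If $a\le\sqrt3\mu/2$, then $\sigma^2=4a^2/3$ and
$4a^2\|w_{n+1}\|^2\le32a^2Br^{2n}=14\|e_0\|^2r^{2n}$. As $1+\sqrt{14}<5$, we obtain \eqref{resA}.
\end{proof}

\begin{rem}
For $T=T_\kappa$, the points $y(u_n)$ converge to the stationary point $y(\bar u)$ of \eqref{dc} with the
same bound \eqref{rateA}, because $\prox_{\beta f}$ is nonexpansive.
\end{rem}

\noindent With a unique fixed point the rate improves. Proposition \ref{lines} will show that the factor
$2\sin(\chi/3)$ below is attained.

\begin{thm}\label{thmB}
Let Assumption \ref{ass} hold with $\Gamma=\{\bar u\}$. If $a^2(3+a)\le4\mu^2$, then
\[
\|x_{n+1}-\bar u\|\le\frac{\|e_0\|}{a}\,(1-a)^{n/2}\qquad(n\ge0).
\]
The largest admissible value is $a=2\cos(2\chi/3)-1$, for which $\sqrt{1-a}=2\sin(\chi/3)$.
\end{thm}

\begin{proof}
Translate so that $\bar u=0$, and write $E_n=E_n(0)$. By \eqref{rec}, $v_n-u_n=w_n/(1+a)$ and
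$v_{n+1}=(1-a)v_n+au_n$. Therefore
\[
\|v_{n+1}\|^2=(1-a)\|v_n\|^2+a\|u_n\|^2-\frac{a(1-a)}{(1+a)^2}\|w_n\|^2.
\]
The error bound and Lemma \ref{key}(iv) give
\[
a(3+a)\|u_n\|^2\le\frac{\|e_n\|^2}{a}\le\|w_{n+1}\|^2-q^2\|w_n\|^2+\frac{1-a}{a}q^n\|e_0\|^2.
\]
Let $V_n=(3+a)\|v_n\|^2-\|w_n\|^2$. Since $a(3+a)+1-a=(1+a)^2$, the last two displays yield
\[
V_{n+1}\le(1-a)V_n+\frac{1-a}{a}q^n\|e_0\|^2.
\]
Put $C=\|e_0\|^2/a^2$. The error bound gives $V_0=(3+a)\|x_0\|^2\le C$. As $1-a-q=a(1-a)/(1+a)$,
summation gives $V_n\le(2+a)C(1-a)^n$.

The form $V_n$ is indefinite, so one more step is needed. By Lemma \ref{key}(ii),
$\|v_n\|^2\ge E_n/2$, and thus $\|w_n\|^2\ge(3+a)E_n/2-V_n$. Lemma \ref{key}(i) now gives
\[
E_{n+1}\le\frac{(1-a)E_n+2a(2+a)C(1-a)^n}{(1+a)^2}.
\]
Since $E_0\le2C$, induction gives $E_n\le2C(1-a)^{n-1}$. The stated bound follows from
$\|x_{n+1}\|^2\le E_{n+1}/2$. Finally, $a=2\cos\varphi-1$ satisfies $a^2(3+a)=2+2\cos3\varphi$, which
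equals $4\mu^2$ at $\varphi=2\chi/3$.
\end{proof}

\noindent
We turn to polyhedral problems. Near a degenerate limit, $T_2$ is only piecewise linear, so it
cannot be replaced by a single matrix. Nevertheless, the rate is no worse than that of a plane
rotation, namely
\[
R(a,\mu)=\begin{cases}\sqrt q,&a\le\mu,\\[1mm]
\dfrac{\sqrt{1-\mu^2}+\sqrt{a^2-\mu^2}}{1+a},&a\ge\mu.\end{cases}
\]
For $a\ge\mu$, this is the positive solution of
\begin{equation}\label{Req}
(1+a)(R-q/R)=2\sqrt{a^2-\mu^2}.
\end{equation}

\begin{thm}\label{thmC}
Let Assumption \ref{ass} hold and let $\bar u=\lim x_n$. Suppose that $\|Tu-\bar u\|=\|u-\bar u\|$ for all
$u$ near $\bar u$, as is the case for $T=T_2$ in Lemma \ref{poly}. Then
\[
\limsup_{n\to\infty}\|x_n-\bar u\|^{1/n}\le R(a,\mu).
\]
Here $\mu$ may be any constant in $(0,1)$ for which the error bound holds near $\bar u$.
The choice $a=\mu$ gives $R=\sqrt{(1-\mu)/(1+\mu)}=\tan(\chi/2)$.
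\end{thm}

\begin{proof}
Translate so that $\bar u=0$. Let $E_n=E_n(0)$ and $r=\limsup E_n^{1/(2n)}$. By Theorem \ref{thmA}, $r<1$.
Since $R\ge\sqrt q$, we may assume that $\eta:=q/r^2<1$. For large $n$ we have $\|x_{n+1}\|=\|u_n\|$,
that is, $2\langle e_n,u_n\rangle=\|e_n\|^2$. Hence \eqref{diff} and \eqref{cut} give, for large $n$,
\begin{equation}\label{cone}
\|x_n\|^2-\|v_n\|^2=O(q^n),\qquad\langle e_n,p\rangle\le0\quad\text{for all }p\in\Gamma.
\end{equation}

\emph{Step 1: averaging windows.} Let $t_n=r^{-2n}E_n$, so that $\limsup t_n^{1/n}=1$.
We claim that there are integers $M_j<N_j$, with $M_j\to\infty$, such that
\begin{equation}\label{window}
\frac{t_{M_j}+t_{N_j}+\eta^{M_j}}{S_j}\to0,\qquad S_j:=\sum_{M_j\le n<N_j}t_n.
\end{equation}
Otherwise there are $C\ge1$ and $M_0$ with $\sum_{M\le n<N}t_n\le C(t_M+t_N+\eta^M)$ for all
$N>M\ge M_0$. If $\sum t_n=\infty$, then $\sum_{M_0\le n<N}t_n\le2Ct_N$ for large $N$. The partial sums,
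and with them $t_N$, then grow geometrically. If $\sum t_n<\infty$, let $N\to\infty$. The tails
$\tau_M=\sum_{n\ge M}t_n$ satisfy $\tau_{M+1}\le(1-1/C)\tau_M+\eta^M$, so they decay geometrically.
Both cases contradict $\limsup t_n^{1/n}=1$.

Call $\lim_jS_j^{-1}\sum_{M_j\le n<N_j}r^{-2n}c_n$ the \emph{mean} of a sequence $(c_n)$.
The mean of $E_n$ is $1$, and any sequence that is $O(q^n)$ has mean $0$.

\emph{Step 2: on average the orbit is a plane spiral.} For a real polynomial $P=\sum c_i\zeta^i$, put
$P_n=\sum c_iv_{n+i}$. Since $E_n$ is nonincreasing, $\|P_n\|^2=O(E_n)$. After a diagonal extraction of
windows, $\langle P_n,P'_n\rangle$ has a mean $[P,P']$ for all real polynomials $P,P'$. This form is
positive semidefinite, and \eqref{window} gives $[\zeta P,\zeta P']=r^2[P,P']$. Apply
Lemma \ref{herglotz} to the matrix $r^{-i-l}[\zeta^i,\zeta^l]$. We obtain a measure $\nu$ on the circle
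$|\zeta|=r$ with $[P,P]=\int|P|^2d\nu$.

By \eqref{rec}, the sequences $w_n,x_n,u_n,e_n$ correspond to the polynomials
\[
W=(1-\zeta)/\alpha,\qquad X=1-W,\qquad U=1-(1-\alpha)W,\qquad F=(\zeta-q)W.
\]
As $E_n$ has mean $1$, $\nu\neq0$. Taking means in \eqref{cone} and in Lemma \ref{key}(iii) gives
\[
\int(|X|^2-1)\,d\nu=0,\qquad\int|1-\zeta|^2(|X|^2-1)\,d\nu\le0.
\]
On the circle, $\alpha^2(|X|^2-1)=(1-\alpha)\big(|1-\zeta|^2-a(1-r^2)\big)$. Consequently
\[
\int\big(|1-\zeta|^2-a(1-r^2)\big)^2d\nu\le0.
\]
So $\nu$ is carried by a pair $\{\zeta_0,\bar\zeta_0\}$ with $|1-\zeta_0|^2=a(1-r^2)$, and $[P,P]$ is a
fixed positive multiple of $|P(\zeta_0)|^2$. The point $\zeta_0$ is not real: $\zeta_0=r$ would force
$r=q$, and $\zeta_0=-r$ would force $a>1$.

We have $|X(\zeta_0)|=1$. Since $\|u_n\|=\|x_{n+1}\|$ for large $n$, it follows that $|U(\zeta_0)|=r$. Also
$|\zeta_0-q|^2=q|1-\zeta_0|^2+(1-q)(r^2-q)=a(r^2-q^2)$. Therefore
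\begin{equation}\label{Fval}
|F(\zeta_0)|^2=(1+a)^2(r^2-q^2)(1-r^2)=r^2\big(4a^2-(1+a)^2(r-q/r)^2\big).
\end{equation}

\emph{Step 3: on average the limit is the nearest fixed point.} Since $\zeta_0$ is not real,
$F(\zeta_0)\ne0$, and the nonnegative combinations of the powers of $\zeta_0$ fill $\mathbb C$.
Choose finitely many $c_i\ge0$ with $\sum c_i\zeta_0^iF(\zeta_0)=U(\zeta_0)$, and let
$b_n=\sum c_ie_{n+i}$. Then $\|u_n-b_n\|^2$ has mean $0$. For large $n$ and every $p\in\Gamma$,
\eqref{cone} gives $\langle b_n,p\rangle\le0$, so
\[
\|u_n-p\|^2\ge2\langle u_n-p,b_n\rangle-\|b_n\|^2\ge\|u_n\|^2-\|u_n-b_n\|^2.
\]
The error bound near $0$ now yields $\|e_n\|^2\ge4\mu^2(\|u_n\|^2-\|u_n-b_n\|^2)$. Taking means, we get
$|F(\zeta_0)|^2\ge4\mu^2r^2$. By \eqref{Fval},
\[
0<(1+a)^2(r-q/r)^2\le4(a^2-\mu^2).
\]
Thus $a>\mu$. Since $t\mapsto t-q/t$ is increasing for $t>0$, \eqref{Req} gives $r\le R(a,\mu)$.
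\end{proof}

\section{Parameter Choice and Worst-Case Examples}\label{Sec:Examples}

\subsection{Tuning when $\mu$ is unknown}
\noindent
Theorem \ref{thmA} gives linear convergence for every $a$, but acceleration needs $a$ of order $\mu$.
Since \eqref{resA} can be checked during the run, we can backtrack. Fix $\tau\in(0,1)$. In phase
$j=1,2,\dots$, run Algorithm \ref{alg} with $a=\tau^j$ until the first $n$ at which \eqref{resA} fails.
Start the next phase from whichever of $u_0,u_{n-1}$ has the smaller residual.

\begin{prop}\label{adapt}
Under Assumption \ref{ass} there are finitely many phases. For $\varepsilon\in(0,1)$, the initial residual
is reduced by the factor $\varepsilon$ within
\[
\frac{2\log(1/\varepsilon)}{\log(1+4\tau\mu/\sqrt{27})}+O\Big(\frac1{\tau(1-\tau)\mu}\Big)
\]
evaluations of $T$, where the implied constant is absolute.
\end{prop}

\begin{proof}
All phases stay in the ball of Assumption \ref{ass}. Let $J$ be the first index with
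$\tau^J\le\sqrt3\mu/2$, so that $\tau^J>\sqrt3\tau\mu/2$. By Theorem \ref{thmA}, phase $J$ cannot fail.
Stop at the first point with the required accuracy, and put $\gamma_j=\frac12\log(1+8\tau^j/9)$.
If the last evaluation of phase $j$ is at $u_n$, then $n\ge1$ and \eqref{resA} held at $n-1$. Hence
\[
\ell_j:=\log\frac{\|e_0\|}{\min\{\|e_0\|,\|e_{n-1}\|\}}\ge(n-1)\gamma_j-\log5.
\]
So this phase uses at most $2+(\ell_j+\log5)/\gamma_j$ evaluations. The $\ell_j$ are nonnegative and sum to
at most $\log(1/\varepsilon)$. Finally, $\gamma_j\ge\gamma_J$ and
$\sum_{j\le J}(2+\gamma_j^{-1}\log5)=O(\tau^{-J}/(1-\tau))$.
\end{proof}

\subsection{Two lines in the plane}
\noindent
Let $H=\mathbb R^2=\mathbb C$, $h=0$ and $\psi=\arcsin\mu$. Let $f$ and $g$ be the indicator functions of
the lines $\mathbb R$ and $\ee^{i\psi}\mathbb R$. Then $T_2u=\ee^{2i\psi}u$, $\Gamma_\beta=\{0\}$, and
\eqref{eb0} holds with equality.

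\begin{prop}\label{lines}
In this example, let $x_0=v_0\ne0$.
\begin{itemize}
\item[(i)] For Algorithm \ref{alg} with $T=T_2$,
\[
\limsup|x_n|^{1/n}=R(a,\mu)\ge1-\min\{a,\mu^2/a\}.
\]
If $a^2(3+a)=4\mu^2$, then $R(a,\mu)=\sqrt{1-a}$.
\item[(ii)] For scheme \eqref{first} with any $\theta\ge0$ and $\kappa\in(0,2]$,
$\ \limsup|x_n|^{1/n}\ge1-34\mu^2$.
\end{itemize}
\end{prop}

\begin{proof}
The map $T_\kappa$ is multiplication by the nonreal number $\xi=1-c$, where
$c=\frac\kappa2(1-\ee^{2i\psi})$. Each scheme is given by a complex $2\times2$ matrix, and $x_1=\xi x_0$.
If $\xi$ is not an eigenvalue, then both eigenvalues occur in $(x_n)$, so $\limsup|x_n|^{1/n}$ is the
spectral radius.

(i) The characteristic polynomial is $\zeta^2-(1-\alpha)(1+\xi)\zeta+q\xi$. Its value at $\xi$ is
$\alpha\xi(\xi-1)\ne0$, and its roots are
$\ee^{i\psi}\big(\sqrt{1-\mu^2}\pm\sqrt{a^2-\mu^2}\big)/(1+a)$. So the spectral radius is $R(a,\mu)$.
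For $a\le\mu$ we have $\sqrt q\ge1-a$. For $a\ge\mu$ we use $\sqrt{1-\mu^2}\ge1-\mu^2$ and
$\sqrt{a^2-\mu^2}\ge a-\mu^2/a$. If $a^2(3+a)=4\mu^2$, then $4(1-\mu^2)=(1-a)(2+a)^2$ and
$4(a^2-\mu^2)=(1-a)a^2$, which proves the last claim.

(ii) We have $|c|\le2\mu$ and $0\le\re c\le2\mu^2$. If $\theta=0$, then $x_n=\xi^nx_0$ and
$|\xi|\ge1-2\mu^2$. Otherwise let $t=\theta/(1+\theta)$. The characteristic polynomial is
$\zeta^2-(t+(1-t^2)\xi)\zeta+t(1-t)\xi$, with value $t^2\xi(\xi-1)\ne0$ at $\xi$.
Put $\zeta=1-\eta$ and $b=1-t+t^2\ge\max\{3/4,1-t\}$. The characteristic equation becomes
\[
\eta^2-\big(b+(1-t^2)c\big)\eta+(1-t)c=0.
\]
One root has modulus at least $b/2$, so the other satisfies $|\eta|\le2|c|$. For that root,
$b\eta=(1-t)c+\eta^2-(1-t^2)c\eta$ gives $\re\eta\le\re c+8|c|^2\le34\mu^2$.
Hence $|\zeta|\ge1-34\mu^2$.
\end{proof}

\noindent
Thus Theorem \ref{thmA} has the right order in both $a$ and $\mu$, the factor $2\sin(\chi/3)$ in
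Theorem \ref{thmB} is attained, and Theorem \ref{thmC} is exact for every $a$.

\subsection{A lower bound for all algorithms}
\noindent
A deterministic method with $N$ evaluations chooses points $u_0,\dots,u_N$, where $u_j$ is a function of
$x_0$ and $Tu_0,\dots,Tu_{j-1}$, and returns $u_N$. The next proof combines the Bernstein--Walsh argument
with a resisting oracle in the manner of Nemirovsky \cite{Nem}. The number $r_*$ was computed by
Beckermann, Goreinov and Tyrtyshnikov \cite{BGT} for a M\"obius-equivalent region, in their work on GMRES.

\begin{thm}\label{thmD}
Let $H$ be infinite-dimensional, $x_0\in H$ and $\mu\in(0,1)$. For every deterministic method with $N$
evaluations, there is an affine nonexpansive map $T$ with a unique fixed point $p$ such that
$\|x_0-p\|=1$, $\|u-Tu\|\ge2\mu\|u-p\|$ for all $u\in H$, and
\[
\|u_N-p\|\ge r_*^N,\qquad r_*=2\sin\frac{\pi\chi}{4\pi-2\chi}=1-\frac{4\mu}{3\sqrt3}+O(\mu^2).
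\]
\end{thm}

\begin{proof}
\emph{Step 1: a polynomial inequality.} Let $S=\{\zeta:|\zeta|\le1,\ |1-\zeta|\ge2\mu\}$. This set is
bounded by two circular arcs with endpoints $\ee^{\pm2i\psi}$, where $\psi=\pi/2-\chi$. One arc passes
through $-1$ and the other through $1-2\mu$. Let $G$ be the complement of $S$ in the Riemann sphere.
The M\"obius map $(\ee^{2i\psi}\zeta-1)/(\zeta-\ee^{2i\psi})$ sends the endpoints to $0$ and $\infty$, and
\[
-1\mapsto1,\qquad1-2\mu\mapsto\ee^{-i\chi},\qquad1\mapsto-1,\qquad\infty\mapsto\ee^{i(\pi-2\chi)}.
\]
It therefore maps $G$ onto the sector $0<\arg<2\pi-\chi$. Raising to the power $\gamma=\pi/(2\pi-\chi)$ maps
this sector onto the upper half-plane. Composing with a M\"obius map gives a conformal map $\varphi$ of $G$
onto the unit disc, continuous up to the boundary, with $\varphi(\infty)=0$ and
\begin{equation}\label{green}
|\varphi(1)|=\left|\frac{\ee^{i\gamma\pi}-\ee^{i\gamma(\pi-2\chi)}}{\ee^{i\gamma\pi}-\ee^{-i\gamma(\pi-2\chi)}}\right|
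=\frac{\sin(\gamma\chi)}{\sin(\gamma(\pi-\chi))}.
\end{equation}
Since $\gamma(\pi-\chi)=\pi/2-\gamma\chi/2$, this equals $2\sin(\gamma\chi/2)=r_*$.

Let $\omega$ be the harmonic measure of $G$ at the point $1$. It is a nonatomic probability measure on
$\partial S$. If $P$ is a polynomial of degree at most $N$, then $P\varphi^N$ is holomorphic on $G$, including
at $\infty$. Hence
\begin{equation}\label{BW}
|P(1)|\,r_*^N=\Big|\int P\varphi^Nd\omega\Big|\le\|P\|_{L^2(\omega)}.
\end{equation}

\emph{Step 2: a model map.} Let $\mathcal H$ be the closure of the real polynomials in $L^2(\omega)$, viewed as
a real Hilbert space. Define $AP=\zeta(P+1)-1$. By the definition of $S$, the map $A$ is nonexpansive and
$\|P-AP\|\ge2\mu\|P+1\|$. Its only fixed point is the constant $-1$, of norm $1$. Let $\mathcal K_j$ be the
$j$-dimensional space of real polynomials of degree at most $j$ that vanish at $1$. Then
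$A\mathcal K_j\subset\mathcal K_{j+1}$, and \eqref{BW} gives $\dist(-1,\mathcal K_N)\ge r_*^N$.

\emph{Step 3: the resisting oracle.} We may assume $x_0=0$. For a linear isometry $J:\mathcal H\to H$, put
\[
Tu=JA(J^*u)-(u-JJ^*u).
\]
This map is affine and nonexpansive, has the unique fixed point $p=J(-1)$, and satisfies the error bound.
Take an orthonormal basis $(\phi_i)_{i\ge1}$ of $\mathcal H$ whose first $j$ elements span $\mathcal K_j$ for each
$j\le N$. We choose $b_i=J\phi_i$ while the method runs. Once $u_j$ is known, for $j<N$, let $b_{j+1}$ be a unit
vector orthogonal to $u_0,\dots,u_j$ and $b_1,\dots,b_j$. Once $u_N$ is known, choose the remaining $b_i$
orthonormal and orthogonal to all previous vectors, including $u_N$.

Then $J^*u_j\in\mathcal K_j$ for all $j\le N$. So for $j<N$ the answer $Tu_j$ depends only on
$u_j,b_1,\dots,b_{j+1}$, and the construction is consistent. Finally,
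$\|u_N-p\|\ge\|J^*u_N+1\|\ge r_*^N$.
\end{proof}

\begin{rem}
Replace $S$ by its arc on the unit circle. Then \eqref{green} holds with $\gamma=1/2$ and equals $\tan(\chi/2)$.
By the maximum principle, a polynomial of degree at most $N$ with $P(1)=1$ has modulus at least
$\tan^N(\chi/2)$ somewhere on the arc. So no method that forms prescribed affine combinations of $x_0$ and $N$
values of $T_2$ can beat the factor $\tan^N(\chi/2)$ on all pairs of lines at an angle of at least $\psi$.
This is the sense in which the choice $a=\mu$ in Theorem \ref{thmC} is optimal.
\end{rem}

\section{Final Remarks}\label{Sec:Final}
\noindent
Under an error bound, the symmetric memory update \eqref{second} of \cite{Yao} improves the iteration count
from order $\mu^{-2}$ to the optimal order $\mu^{-1}$, and the update \eqref{first} does not.
Theorems \ref{thmA} and \ref{thmB} use only nonexpansiveness and the error bound, so they apply to other
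splitting maps, such as the primal-dual hybrid gradient map in its natural norm.

We have not determined the best constant $C$ in $C\mu^{-1}\log(1/\varepsilon)$ over all methods. It lies in
$[3\sqrt3/4,\,3\sqrt3/2]$ in general, and in $[3\sqrt3/4,\,\sqrt3]$ when the fixed point is unique. The lower
bound concerns methods that see only $T$. It does not cover methods that use the two proximal maps separately,
such as those of \cite{Falt}. Finally, Theorem \ref{thmC} is asymptotic, and it would be useful to bound the
number of iterations before its rate sets in.

\end{document}
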